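# Near-tight memory bounds for self-stabilizing token policies that settle on constrained shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tokens enter a directed network and must leave it along a shortest path whose $d$ secondary costs respect budgets of at most $C_{\max}$. For $d=1$, the threshold policy of Rosset, Pesenti and Blanchini does this with $C_{\max}+1$ counters per node. We determine how much memory per node is needed by any decentralized policy that, like theirs, comes to rest from every initial state.

Suppose that the length may not exceed the constrained optimum, while each budget may be exceeded by $\varepsilon C_{\max}$. For fixed $d$, the answer is $\min\{C_{\max},1/\varepsilon\}^d$ bits, up to polylogarithmic factors, provided that the allowed networks and arc lengths are large enough. For $d=1$ and non-negative lengths, the answer is the same if the budget is strict and the length may be $1+\varepsilon$ times the optimum.

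The upper bound comes from a randomized threshold policy whose counters are Fourier coefficients. It assumes integer costs, positive circuit lengths, non-negative secondary costs, known bounds on the network size and arc lengths, and tokens injected one at a time at the sources in cyclic order. With relaxed budgets, its expected transient is polynomial in the network size, the largest arc length and $1/\varepsilon$.

## I. Introduction

A stream of agents (*tokens*) enters a directed network at its *sources* and tries to reach its *sinks*. Each arc $(i,j)$ has a length $\gamma_{ij}$ and a secondary cost $\sigma_{ij}$, and each token has a budget for the secondary cost. Nobody knows the whole network. What is learned about it must be stored in the nodes.

Rosset, Pesenti and Blanchini [1] showed that a threshold rule solves this problem. Node $i$ counts in $x_i^c$ the tokens that stopped there after spending $c$. A token that has spent $c$ crosses $(i,j)$ if its budget allows it and
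$$x_i^c+1-x_j^{c+\sigma_{ij}}>\gamma_{ij}.$$
Two properties make this policy attractive:

- it *comes to rest*: eventually the counters stop changing and every token follows an optimal path;
- it is *self-stabilizing*: this happens from any initial state, hence after any fault or change of the network.

The price is one counter per node for each value of $c$. With $d$ secondary costs this becomes $(C_{\max}+1)^d$ counters. If a relative error $\varepsilon$ is accepted, standard rounding leaves order $(n/\varepsilon)^d$ counters in a network of $n$ nodes, because rounding errors add up along a path. Each node then needs a memory that grows at least linearly with the network.

This paper determines the memory that the two properties actually require. Let $d$ be fixed, let $\bar\gamma$ bound the absolute arc lengths, and set $R=\min\{C_{\max}+1,1/\varepsilon\}$. Under the assumptions of Section II we prove the following.

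i) There is a policy with $O(\varepsilon^{-d}\log^{d+2}(n\bar\gamma/\varepsilon))$ bits per node that serves all sources and all budgets at once. At rest, no token travels more than the constrained optimum, and no budget is exceeded by more than $\varepsilon C_{\max}$ (Theorem 1).

ii) Every policy with the two properties and this guarantee needs $\Omega(R^d)$ bits per node, if $n$ is at least of order $R^d$ and $\bar\gamma$ is at least of order $R$ (Theorem 2). In that range, the $C_{\max}+1$ counters of [1] are optimal for the exact problem up to logarithmic factors.

iii) For one strict budget, non-negative lengths and a factor $1+\varepsilon$ on the length, the memory is again $R$ up to polylogarithmic factors, in a similar range (Theorem 3).

The main contribution is i). It rests on the fact that crossing an arc only *shifts* the variable $c$, and a shift preserves the trigonometric polynomials of a given degree. We therefore store the map $c\mapsto x_i^c$ as a trigonometric polynomial of low degree, and read the excess over each threshold as a flow.

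With so few counters, a node can balance only the low frequencies of this flow. However, one convolution with a narrow probability distribution turns it into a flow that is almost conserved at every $c$. A token performs this convolution by perturbing its budget once, at the source. The resulting error does not accumulate along the path.

### A. Related works

The closest work is [1]. It descends from the continuous-flow policy of [2], from which we also take the idea of a flow driven by the excess over a threshold.

The constrained shortest path problem has a pseudo-polynomial dynamic program [3]. The classical approximation schemes relax either the length [4], [5] or the budget [6], and keep order $n/\varepsilon$ values per node. Faster sequential algorithms are known for undirected [7] and directed networks [8], and recently one of near-linear time [9]. These works concern centralized running time, which we do not improve. Approximate Pareto sets are known to be small [10]. That fact alone gives no way to find them or to check them locally.

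Algorithms with the two properties above are called *silent self-stabilizing* [11]. Their memory is governed by the size of locally checkable certificates [12], [13]. Certificates of approximate optimality, including primal-dual ones, are studied in [14], [15]. Our lower bound uses the cut-and-paste method of this area [16]. We know of no earlier tight bound for constrained paths.

Several other ingredients have precedents:

- restricting a value function to a linear space is the basis of approximate linear programming [17];
- testing conservation against finitely many functions underlies moment relaxations [18];
- mollification is a standard tool for Bellman equations [19];
- the random ranks that keep our routing tables short follow skip lists [20] and least-element lists [21].

Section II states the problems. Section III presents the policy and the upper bound. Section IV gives the lower bound, Section V treats strict budgets, and Section VI concludes. All proofs are collected in the Appendix.

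## II. Definitions and problem statement

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network without loops or parallel arcs. It has disjoint non-empty sets $\mathcal S$ of sources and $\mathcal T$ of sinks. Each arc has a length $\gamma_{ij}\in\mathbb Z$ and a secondary cost $\sigma_{ij}\in\mathbb Z_{\ge0}^d$. For a walk $p$, the sums of these values are $L(p)$ and $C(p)$. A *path* repeats no node, and it is *outgoing* if it ends in a sink. Vector inequalities are componentwise, and $\mathbf 1$ is the all-ones vector.

A token is injected at a source $s$ with a budget $\beta\in\{0,\dots,C_{\max}\}^d$, where $C_{\max}\ge1$. An outgoing path from $s$ is *feasible* if $C(p)\le\beta$. When such a path exists, $L_s^*(\beta)$ denotes the least length of one. The setting of [1] has $d=1$ and $\beta=C_{\max}$.

**Assumption 1.** The network is weakly connected and has at most $n$ nodes, named in $\{1,\dots,n\}$. No arc leaves a sink, every circuit has positive length, and $|\gamma_{ij}|\le\bar\gamma$ for an integer $\bar\gamma\ge1$. The parameters $n,\bar\gamma,C_{\max},d,\varepsilon$ are known to the policy.

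The *view* of a node consists of its incident arcs with their costs, and the names, roles (source, sink or neither) and states of itself and its in- and out-neighbours. A *decentralized policy* has two parts, both possibly randomized:

- in its *turn*, a node updates its state according to its view;
- a token at a node reads the view and its own memory, may rewrite the state of the node, and then crosses an outgoing arc or stops. At a sink it leaves the network.

The policy has *memory* $\mu$ if each node has at most $2^\mu$ states. As usual in this area, local computation is not restricted.

A node is *idle* if its turn would change nothing, with probability one. The network is *settled* if all nodes are idle.

**Assumption 2 (slow-fast dynamics).** Nodes take turns one at a time, in finite *rounds* in which each node has at least one turn. When the network is settled, one token is injected, and it completes its trip before turns resume. The sources are served in cyclic order. The order of the turns is arbitrary but fixed in advance.

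This separation of time scales follows [1].

**Definition 1.** A *rest state* is a settled state that every injected token leaves unchanged, with probability one.

**Problem 1 (relaxed budgets).** Find a decentralized policy that, on every network satisfying Assumption 1 and from every initial state, almost surely reaches a rest state with the following property. Each token that has a feasible path follows, with probability one, an outgoing path $p$ such that
$$L(p)\le L_s^*(\beta),\qquad C(p)\le\beta+\varepsilon C_{\max}\mathbf 1. \tag{1}$$

**Problem 2 (strict budget).** For $d=1$ and non-negative lengths, solve Problem 1 with (1) replaced by $L(p)\le(1+\varepsilon)L^*_s(\beta)$ and $C(p)\le\beta$.

**Example 1.** Merging the counters of [1] into wider buckets does not work. Join a source to a sink by one arc with $\gamma=1$, $\sigma=0$, and by a chain of $2k$ arcs with $\gamma=0$, $\sigma=1$. Use buckets of width at least $2$. If costs are rounded down, the chain looks free and is accepted even for $C_{\max}=k$. If they are rounded up, it is rejected even for $C_{\max}=2k$.

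## III. The smoothed threshold policy

Let $0<\varepsilon\le1$ and $M=n\bar\gamma$. Every path has $|L(p)|<M$, and every walk has $L(p)>-M$. For a positive integer $q$ put
$$W=qn,\quad Q=\lceil4/\varepsilon\rceil W,\quad N=Q+W,\quad \nu=N/n,\quad P=n^2N^d.$$
We fix the least $q$ for which
$$2^q\ge256M^2P^4,\qquad\text{and set }\delta=2^{-q}. \tag{2}$$
Then $\nu\le6q/\varepsilon$. For fixed $d$ we have $q=O(\log(n\bar\gamma/\varepsilon))$, and $1/\delta$ is polynomial in $n$, $\bar\gamma$ and $1/\varepsilon$.

Secondary costs are measured in the fine units
$$\tau_{ij}=\lfloor\sigma_{ij}Q/C_{\max}\rfloor,$$
and $\tau(p)$ is their sum along $p$. From now on, $c$ denotes a *remaining* budget in these units. We use the sets
$$\Gamma=\{0,W,2W,\dots,Q\}^d\ \subseteq\ B=\{0,\dots,Q\}^d\ \subseteq\ D=\{0,\dots,N-1\}^d.$$

### A. Profiles and thresholds

Identify $D$ with $\mathbb Z_N^d$, with the inner product $\langle f,g\rangle=\sum_c f(c)g(c)$ and its norm $\|\cdot\|$. Represent frequencies by integer vectors with entries in $(-N/2,N/2]$. A frequency is *low* if all its entries have absolute value at most $\nu$.

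Let $\phi_1,\dots,\phi_K$ be an orthonormal basis of the real functions that have only low frequencies, and let $\Pi$ be the orthogonal projection on their span. Then $K\le(2\nu+1)^d$.

Let $\xi$ be the sum of $q$ independent uniform points of $\{0,\dots,n-1\}^d$, and let $\kappa$ be its distribution. Note that $0\le\xi\le(W-1)\mathbf 1$, so $B+\xi\subseteq D$.

**Lemma 1 (smoothing).** If $g$ is supported on $B$, then $\|\kappa*g\|\le\|\Pi g\|+\delta\|g\|$.

Each non-sink node $i$ holds $K$ integer *counters* $w_{ik}$ with $|w_{ik}|\le\delta^{-4}$. They define its *profile*
$$x_i=\sum_k a_{ik}\phi_k,\qquad a_{ik}=\eta w_{ik},\qquad \eta=\frac{\delta^2}{2n}.$$
At a sink, $x_i\equiv0$.

Each source $s$ also holds a *record* $\ell_s(b)\in\{-M,\dots,M\}$ for every $b\in\Gamma$. This is the best length it knows for budget $b$, with $M$ meaning that it knows none.

With $[z]_+=\max\{z,0\}$, the *excesses* are
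$$u_{ij}(c)=[x_i(c)-x_j(c-\tau_{ij})-\gamma_{ij}]_+\quad\text{if } c,\ c-\tau_{ij}\in B,$$
$$v_s(b)=[\ell_s(b)-x_s(b)]_+\quad\text{if } s\in\mathcal S,\ b\in\Gamma.$$
In all other cases $u$ and $v$ are zero. At most $P$ excesses are defined by these two formulas.

For a non-sink node $i$, the *imbalance* and the *drive* are
$$g_i(c)=\sum_j u_{ij}(c)-\sum_h u_{hi}(c+\tau_{hi})-v_i(c),\qquad G_{ik}=\langle g_i,\phi_k\rangle+\delta^2a_{ik}.$$
Both can be computed from the view of $i$.

### B. Routes, signals and the policy

Profiles will certify that no better route exists, or else guide the search for one. The routes themselves are stored as follows.

*Tables.* A *label* is a pair $(\ell,c)\in\{-M,\dots,M\}\times\{0,\dots,N+W\}^d$. Each non-sink node has a *table* of at most $8q\nu^d$ labels. A sink has the fixed table $\{(0,0)\}$. An arc $(i,j)$ *supports* the label $(\ell,c)$ of $i$ if $j$ has a label $\le(\ell-\gamma_{ij},\,c-\tau_{ij})$.

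When a label $\lambda$ is *offered* to a table, nothing happens if the table has a label $\le\lambda$. Otherwise the labels $\ge\lambda$ are removed and $\lambda$ is added. If the result would exceed the capacity, the offer is refused instead.

*Notes.* Each non-sink node has one *note*. It is either empty, or *pending* and holds the name of a node, or *complete* and holds a triple $(\ell,c,\rho)$ with $|\ell|\le M$, $c\in D$ and $\rho\in\{0,\dots,W\}$. We call $\rho$ the *pad*. A sink always has a complete note of the form $(0,0,\rho)$.

*Signals.* The *signal* of a local condition is a variable $z_i\in\{0,\dots,n\}$. It is updated to $0$ if the condition holds at $i$, and otherwise to $\min\{n,1+\min_jz_j\}$, where $j$ ranges over the neighbours. It is *on* at $i$ if $z_i<n$. There are two signals:

- the *alarm*, whose condition is that some $u_{ij}(c)$ or $v_i(b)$ is at least $1/n$;
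- the *reset*, whose condition is that $i$ is a source with a raised *flag* (one stored bit).

**Policy 1 (nodes).** In its turn, a sink updates the two signals. Any other node $i$ performs these steps in order.

a) If its note is pending and names an out-neighbour $j$ with a complete note $(\ell',c',\rho)$, put $\ell=\ell'+\gamma_{ij}$ and $c=c'+\tau_{ij}$. If $|\ell|>M$ or $c\notin D$, empty the note. Otherwise:

- complete the note as $(\ell,c,\rho)$;
- offer $(\ell,c+\rho\mathbf 1)$ to the table;
- if $i$ is a source, set $\ell_i(b)\leftarrow\min\{\ell_i(b),\ell\}$ for every $b\in\Gamma$ with $c\le b+W\mathbf 1$.

b) Update the reset signal. Delete all labels if it is on, and all unsupported labels otherwise. Set to $M$ every record $\ell_i(b)$ for which the table has no label $\le(\ell_i(b),\,b+2W\mathbf 1)$.

c) Take the first $k$, if any, such that $|G_{ik}|>\delta^2$ and $w_{ik}-\operatorname{sign}G_{ik}$ is in range. Give $w_{ik}$ this new value.

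d) Update the alarm signal.

**Policy 2 (tokens).** A token injected at $s$ acts as follows.

a) If the reset is on, it lowers the flag of $s$ and stops.

b) If only the alarm is on, then with probability $\delta$ it raises the flag of $s$ and stops. Otherwise it draws $b$ uniformly from $\Gamma$. It stops if $v_s(b)<\delta$, and becomes a *scout* for $(s,b)$ if $v_s(b)\ge\delta$.

c) If both signals are off, let $b(\beta)$ be the least point of $\Gamma$ that is $\ge\beta Q/C_{\max}$. The token starts with $c=b(\beta)+2W\mathbf 1$. At each node it picks a label of least length among those with second component $\le c$, crosses an arc $(i,j)$ supporting that label, and subtracts $\tau_{ij}$ from $c$. It stops if there is no such label.

To define scouts, put $\tilde u_{ij}=\kappa*u_{ij}$ and $\tilde v_i=\kappa*v_i$, and let
$$\mathrm{out}_i(c)=\sum_j\tilde u_{ij}(c),\qquad \mathrm{in}_i(c)=\tilde v_i(c)+\sum_h\tilde u_{hi}(c+\tau_{hi}),\qquad m_i=\max\{\mathrm{in}_i,\mathrm{out}_i\}.$$
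A scout for $(s,b)$ starts with $c=b+\xi$. At a non-sink node $i$, it crosses $(i,j)$ with probability
$$\tilde u_{ij}(c)/m_i(c),\qquad\text{where }0/0=0. \tag{3}$$
It then leaves at $i$ a pending note naming $j$, and subtracts $\tau_{ij}$ from $c$. With the remaining probability it empties the note of $i$ and stops.

On reaching a sink, the scout draws an independent *rank* $\zeta\in\{0,1,\dots\}$ with $\Pr(\zeta\ge k)=2^{-k}$. It sets the pad of the sink to $\rho=n[q-\zeta]_+$.

Rule (3) is the smoothed threshold rule. An arc can be used only if its threshold is exceeded at some budget close to that of the scout.

**Lemma 2 (well posedness).** From any state, the network settles in a number of rounds polynomial in $1/\delta$. In a settled state, each signal is on everywhere if its condition holds somewhere, and off everywhere otherwise.

The next two lemmas are the core of the argument. Put
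$$Z=\|u\|^2+\|v\|^2,\qquad J=\sum_{(i,j),c}\gamma_{ij}u_{ij}(c)-\sum_{s,b}\ell_s(b)v_s(b).$$
Norms of families such as $u$, $v$, $x$ and $g$ are taken over all their entries.

**Lemma 3 (near conservation).** In a settled state,
$$\|u\|_1+\|v\|_1\le2MP,\qquad J\le-Z+\tfrac12\delta^2P,\qquad \|\mathrm{out}-\mathrm{in}\|_1\le8\delta MP^2.$$

**Lemma 4 (an alarm leads to a better route).** In a settled state, a scout crosses at most $2MP/\delta$ arcs in expectation. If the alarm is on, there is a pair $(s,b)$ with $v_s(b)\ge\delta$ whose scout, with probability at least $1/(4MP)$, reaches a sink along a walk of length less than $\ell_s(b)$.

The pads ensure that few routes have to be kept.

**Lemma 5 (short tables).** Fix finitely many pairs $(\ell_k,c_k)$ with $c_k\in D$, and give them independent ranks $\zeta_k$ with the corresponding pads $\rho_k$. Consider the event that all ranks are at most $q$ and the labels $(\ell_k,c_k+\rho_k\mathbf 1)$ have more than $8q\nu^d$ minimal elements. Its probability is at most $\nu^d\delta^3$.

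### C. Main result: optimal lengths with small memory

Call a state *quiet* if it is settled and both signals are off. A quiet state is a rest state.

**Lemma 6 (quiet states are optimal).** In a quiet state, consider a token at $s$ with budget $\beta$, and let $b=b(\beta)$.

i) If the token has a feasible path, then $\ell_s(b)\le L_s^*(\beta)<M$.

ii) If $\ell_s(b)<M$, the token follows an outgoing path $p$ with $L(p)\le\ell_s(b)$ and $C(p)\le\beta+\varepsilon C_{\max}\mathbf 1$.

**Theorem 1.** Let $d$ be fixed, let $0<\varepsilon\le1$, and let Assumptions 1 and 2 hold. Policies 1 and 2 solve Problem 1 with memory
$$O\big(\varepsilon^{-d}\log^{d+2}(n\bar\gamma/\varepsilon)\big).$$
From any initial state, a quiet state is reached after at most $3/\delta$ tokens in expectation. The expected total number of rounds and arc crossings until then is polynomial in $n$, $\bar\gamma$ and $1/\varepsilon$. These bounds do not depend on $C_{\max}$ or on the number of sources.

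**Remark 1.** Randomness affects only the duration of the transient. At rest, (1) holds with certainty, and a token remembers only its remaining budget. The initial state is arbitrary, so the theorem applies again after any change of the network that preserves Assumption 1.

**Remark 2.** The transient bound is pseudo-polynomial in $\bar\gamma$ and has a large degree. Unlike the policy of [1], this one needs the bounds $n$ and $\bar\gamma$.

## IV. The lower bound

Recall that $R=\min\{C_{\max}+1,1/\varepsilon\}$, with $1/0=\infty$. Put $r=\lfloor R/2\rfloor$.

**Theorem 2.** Let $0\le\varepsilon\le1/2$, $n\ge2r^d+6$ and $\bar\gamma\ge4dr$. Every policy solving Problem 1 has memory at least
$$\frac16\,r^d\log_2\Big\lfloor\frac{\bar\gamma}{2dr}\Big\rfloor.$$
This holds even if tokens have unlimited memory, all budgets equal $C_{\max}\mathbf 1$, and the networks are acyclic with non-negative lengths, one source and one sink.

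**Corollary 1.** For fixed $d$, under the hypotheses of Theorem 2, the least memory of a policy solving Problem 1 lies between $\Omega(R^d)$ and $O(R^d\log^{d+2}(n\bar\gamma))$.

**Remark 3.** The proof counts only the states that occur at rest. It therefore also applies to policies with unbounded counters, such as that of [1]. It uses both rest and convergence from every initial state, and says nothing about policies that give up either property.

## V. Strict budgets

For $d=1$ the two costs can exchange roles. This is possible because Theorem 1 serves all budgets at once.

**Theorem 3.** Let $0<\varepsilon\le1/2$, and let Assumptions 1 and 2 hold. Problem 2 can be solved with memory
$$O\big(\varepsilon^{-1}\log(n\bar\gamma)\log^3(nC_{\max}/\varepsilon)\big)$$
and an expected transient polynomial in $n$, $C_{\max}$, $1/\varepsilon$ and $\log\bar\gamma$. Conversely, if $n\ge2r+6$ and $\bar\gamma\ge2r$, every policy solving Problem 2 has memory at least $(r-1)/6$.

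Theorem 1 with tolerance $1/(C_{\max}+1)$ is exact, so it also solves Problem 2. In the range of the lower bound, the memory needed for Problem 2 is therefore $R$ up to polylogarithmic factors.

## VI. Conclusion

We have determined, up to polylogarithmic factors, the memory per node of self-stabilizing policies that come to rest on constrained shortest paths. This holds for a fixed number of non-negative secondary costs, and for large enough networks and arc lengths.

Exact solutions need essentially the whole expanded network of [1]. A tolerance $\varepsilon$ reduces the memory to about $\varepsilon^{-d}$, with only a polylogarithmic dependence on the size of the network. The exact power of the logarithm, negative secondary costs and a short transient remain open.

## Appendix

**Proof of Lemma 1.** Since $B+\xi\subseteq D$, the convolution on $\mathbb Z^d$ agrees with the cyclic one on $D$. It multiplies the Fourier coefficient at frequency $\omega$ by $\hat\kappa(\omega)=\mathbb E\,e^{-2\pi\mathrm i\,\omega\cdot\xi/N}$, which has modulus at most $1$.

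If $\omega$ is not low, it has an entry $k$ with $\nu<|k|\le N/2$. For that entry,
$$\Big|\frac1n\sum_{t=0}^{n-1}e^{-2\pi\mathrm ikt/N}\Big|\le\frac1{n|\sin(\pi k/N)|}\le\frac N{2n|k|}<\frac12.$$
Hence $|\hat\kappa(\omega)|\le2^{-q}=\delta$. Apply Parseval's identity to $\Pi g$ and to $g-\Pi g$. ∎

**Proof of Lemma 2.** *Signals.* Suppose that the set of nodes satisfying a condition no longer changes. Let $z_i^*$ be the undirected distance from $i$ to this set, or $n$ if the set is empty. By induction on $k\le n$, after $k$ further rounds we have $\min\{z_i,k\}=\min\{z_i^*,k\}$ permanently. So $z=z^*$ after $n$ rounds. In particular $z=z^*$ in a settled state, which proves the second claim by weak connectivity.

*Notes, tables and records.* Turns do not change flags, so the reset signal is final after $n$ rounds. Step a) acts at most once at each node, and a round that starts with it applicable somewhere contains such an action. So it too is over after $n$ rounds.

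Afterwards, labels can only be deleted and records can only become $M$. There are at most $8nq\nu^d+P$ such events, and every round contains one until none is possible. Then the records are final.

*Counters.* With the records fixed, consider
$$E=\tfrac12Z+\tfrac12\delta^2\|x\|^2\ge0.$$
This function is continuously differentiable, and $\partial E/\partial a_{ik}=G_{ik}$. As a function of $a_{ik}$, the derivative is Lipschitz with constant at most $2n$. Indeed, each of the at most $2(n-1)$ incident arcs contributes at most $\|\phi_k\|^2=1$, the records of $i$ contribute at most $1$, and the last term contributes $\delta^2\le1$.

A move in step c) therefore changes $E$ by at most
$$-\eta\delta^2+n\eta^2=-\frac{\delta^4}{4n}.$$
The range of the counters bounds $E$ by a polynomial in $1/\delta$. So polynomially many moves occur, at least one per round until none is possible. The alarm is final $n$ rounds later. ∎

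**Proof of Lemma 3.** In a settled state, each counter either has $|G_{ik}|\le\delta^2$, or is at an end of its range with $a_{ik}G_{ik}<0$. There are at most $P$ counters, so
$$\sum_{i,k}a_{ik}G_{ik}\le\delta^2\sqrt P\,\|x\|\le\tfrac12\delta^2(P+\|x\|^2).$$
On the other hand, $x_i=\Pi x_i$ and the profiles vanish at the sinks. Hence
$$\sum_{i,k}a_{ik}G_{ik}=\sum_{(i,j),c}u_{ij}(c)\big(x_i(c)-x_j(c-\tau_{ij})\big)-\sum_{s,b}v_s(b)x_s(b)+\delta^2\|x\|^2.$$
The terms of the first sum equal $u(u+\gamma)$, and $-vx=v(v-\ell)$. The right side is thus $Z+J+\delta^2\|x\|^2$, and
$$Z+J+\tfrac12\delta^2\|x\|^2\le\tfrac12\delta^2P. \tag{4}$$
This gives the second claim.

By the Cauchy–Schwarz inequality, $|J|\le M\sqrt{PZ}\le\frac12(Z+M^2P)$. So (4) yields
$$Z+\delta^2\|x\|^2\le2M^2P.$$
It follows that $\|u\|_1+\|v\|_1\le\sqrt{PZ}\le2MP$, which is the first claim, and that $\|x\|\le2MP/\delta$.

A counter at an end of its range has $|a_{ik}|=1/(2n\delta^2)$, which exceeds $2MP/\delta$ by (2). So no counter is there, and all $|G_{ik}|\le\delta^2$. Therefore
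$$\|\Pi g\|\le\delta^2\sqrt P+\delta^2\|x\|\le4\delta MP.$$
Also $\|g\|\le\|g\|_1\le2\|u\|_1+\|v\|_1\le4MP$.

Each $g_i$ is supported on $B$, so Lemma 1 gives $\|\kappa*g\|\le8\delta MP$. Finally, $\mathrm{out}_i-\mathrm{in}_i=\kappa*g_i$, and this family has at most $P$ entries. The third claim follows. ∎

**Proof of Lemma 4.** Put $e=\|\mathrm{out}-\mathrm{in}\|_1$. For the analysis, launch a scout for every pair $(s,b)$ with $v_s(b)>0$, and give it weight $v_s(b)$. The weighted distribution of the starting points $(s,c)$ is then $\tilde v$.

*The scouts use at most the smoothed flow.* For a non-sink $i$, let $y_i(c)$ be the weighted expected number of visits to $(i,c)$. Let $y^{(t)}$ count only the visits made within $t$ steps. Then $y^{(0)}=\tilde v$ and
$$y_i^{(t+1)}(c)=\tilde v_i(c)+\sum_h\frac{y_h^{(t)}(c+\tau_{hi})}{m_h(c+\tau_{hi})}\,\tilde u_{hi}(c+\tau_{hi}).$$
By induction $y^{(t)}\le\mathrm{in}\le m$, and so $y\le\mathrm{in}$.

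The weighted expected use of an arc is thus $\bar u_{ij}=y_i\tilde u_{ij}/m_i\le\tilde u_{ij}$. Since $\|\tilde u\|_1=\|u\|_1\le2MP$, all these scouts terminate almost surely. A scout of weight at least $\delta$ crosses at most $2MP/\delta$ arcs in expectation.

The weight that stops outside the sinks is
$$\sum_{i,c}y_i(c)\Big(1-\frac{\mathrm{out}_i(c)}{m_i(c)}\Big)\le\sum_{i,c}[\mathrm{in}_i(c)-\mathrm{out}_i(c)]_+\le e.$$

*The unused flow is almost a circulation.* Regard $\tilde u-\bar u\ge0$ as a flow on the finite network with arcs $(i,c)\to(j,c-\tau_{ij})$. Its net outflow at a non-sink vertex is
$$\mathrm{out}\,(1-y/m)-(\mathrm{in}-y).$$
This equals $\mathrm{out}-\mathrm{in}$ if $\mathrm{out}\ge\mathrm{in}$, and is non-positive otherwise. The net outflow at a sink vertex is also non-positive.

The flow therefore decomposes into circuits and into paths of total value at most $e$. The circuits project to closed walks of $\mathcal G$, which have positive length. The paths project to walks, which have length greater than $-M$. Hence $\sum\gamma(\tilde u-\bar u)\ge-Me$.

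Let $L_{s,b}$ be the length of the walk of the scout for $(s,b)$. Convolution preserves the total flow on each arc, so
$$\sum_{s,b}v_s(b)\,\mathbb E[L_{s,b}-\ell_s(b)]=\sum\gamma\bar u-\sum\ell v\le J+Me. \tag{5}$$

*Some scout succeeds.* Let $\pi_{s,b}$ be the probability that the scout reaches a sink with $L_{s,b}<\ell_s(b)$. Let $X=\sum v_s(b)\pi_{s,b}$, summed over the pairs with $v_s(b)\ge\delta$. The other pairs have total weight at most $\delta P$.

The difference $L_{s,b}-\ell_s(b)$ is always at least $-2M$. It can be negative only if the scout succeeds or stops outside the sinks. So the left side of (5) is at least $-2M(X+\delta P+e)$. By Lemma 3,
$$2MX\ge-J-3Me-2\delta MP\ge Z-27\delta M^2P^2.$$

If the alarm is on, then $Z\ge1/n^2\ge1/P$. By (2), $27\delta M^2P^2\le Z/2$, and so $X\ge Z/(4M)$. Since $\|v\|_1\le\sqrt{PZ}$, some pair with $v_s(b)\ge\delta$ has
$$\pi_{s,b}\ge\frac{\sqrt Z}{4M\sqrt P}\ge\frac1{4MP}.\qquad∎$$

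**Proof of Lemma 5.** Split $D$ into $\nu^d$ cubes of side $n$. Suppose that $c_k$ and $c_{k'}$ lie in the same cube, that $\ell_{k'}\le\ell_k$, and that $\zeta_k<\zeta_{k'}\le q$. Then $\rho_{k'}\le\rho_k-n$, so $c_{k'}+\rho_{k'}\mathbf 1<c_k+\rho_k\mathbf 1$. Hence label $k$ is not minimal.

Scan the pairs of one cube by increasing $\ell_k$, breaking ties by index. Keep the largest rank seen so far, which is initially $0$. Call a pair a *leader* if its rank is at least this value. When all ranks are at most $q$, only leaders can give minimal labels.

The ranks are geometric. So each leader strictly increases the largest rank with probability $1/2$, independently of the past. When all ranks are at most $q$, there are at most $q$ such increases.

By Hoeffding's inequality, the probability that all ranks are at most $q$ and the cube has more than $8q$ leaders is therefore at most
$$\Pr\big(\mathrm{Bin}(8q,\tfrac12)\le q\big)\le e^{-9q/4}\le\delta^3.$$
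Sum over the cubes. ∎

**Proof of Lemma 6.** i) By Lemma 2, all excesses are less than $1/n$. Let $p$ be a shortest feasible path. Then $\tau(p)\le\beta Q/C_{\max}\le b$. So a remaining budget that starts at $b$ stays in $B$ along $p$.

Add the inequality $\ell_s(b)-x_s(b)<1/n$ to the inequalities
$$x_i(c)-x_j(c-\tau_{ij})-\gamma_{ij}<1/n$$
for the at most $n-1$ arcs of $p$. The profile of the final sink is zero, so $\ell_s(b)<L(p)+1$. Both $\ell_s(b)$ and $L(p)$ are integers, and the claim follows.

ii) Let $f_i(c)$ be the least length of a label of $i$ whose second component is $\le c$. Step b) of Policy 1 changes nothing in a settled state. So $f_s(b+2W\mathbf 1)\le\ell_s(b)$, and every label of a non-sink node is supported. The token can thus always continue, and each of its moves satisfies
$$c-\tau_{ij}\ge0,\qquad f_j(c-\tau_{ij})\le f_i(c)-\gamma_{ij}. \tag{6}$$

Suppose that it visits a node $i$ with budget $c$ and later with budget $c'\le c$. Closed walks have positive length, so (6) gives $f_i(c')<f_i(c)$. This is impossible, because $f_i$ is non-increasing.

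Hence the token follows an outgoing path $p$. By (6), $L(p)\le\ell_s(b)$ and
$$\tau(p)\le b+2W\mathbf 1\le\beta Q/C_{\max}+3W\mathbf 1.$$
Since $p$ has fewer than $n\le W$ arcs,
$$C(p)\le\frac{C_{\max}}Q\big(\tau(p)+n\mathbf 1\big)\le\beta+\frac{4W}QC_{\max}\mathbf 1\le\beta+\varepsilon C_{\max}\mathbf 1.\qquad∎$$

**Proof of Theorem 1.** *Memory.* A node has $K$ counters, at most $8q\nu^d$ labels, at most $|\Gamma|$ records and a constant number of other items. Each takes $O(q)$ bits. The total is $O(\varepsilon^{-d}q^{d+2})$.

By Lemma 6, it remains to bound the time needed to reach a quiet state. Call a state *clean* if it is settled, no flag is raised, and the tables of all non-sink nodes are empty. All records then equal $M$. From a clean state, consider the *ideal run*, in which flags are never raised and tables have unlimited capacity.

*Step 1: the effect of one scout.* Before the scout, no pending note names an out-neighbour with a complete note. After it, each visited non-sink node has either an empty note or a pending note naming a visited node. By induction, every note completed before the next injection derives from the sink reached by this scout and carries its pad. Each node receives at most one offer in that period.

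When $i$ completes its note from that of $j$, either $j$ is a sink or $j$ has already been offered the corresponding label. So the label offered to $i$ is supported. Likewise, a record is lowered only together with an offer that justifies it. Offers replace labels only by smaller ones, which preserves both properties.

Hence step b) never deletes a label or resets a record in the ideal run. Each table consists of the minimal labels offered to it so far.

Now suppose that a scout for $(s,b)$ reaches a sink along a walk of length less than $\ell_s(b)$. Each note it leaves names the successor at its last exit from that node. Following these names from $s$ gives an outgoing path $p$, obtained from the walk by removing closed walks. Thus
$$L(p)<\ell_s(b),\qquad \tau(p)\le b+\xi,\qquad b+\xi\in D.$$
All notes on $p$ are therefore completed within range, and $\ell_s(b)$ decreases.

*Step 2: the ideal run is short.* A *sweep* consists of one injection at each source. Suppose that a sweep starts with the alarm on. Until some record decreases, the counters and the alarm do not change. By Lemma 4 and Step 1, some record decreases during the sweep with probability at least
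$$\frac1{4MP|\Gamma|}\ge\frac1{4MP^2}.$$
The records can decrease at most $2MP$ times in total. So the expected number of such sweeps is at most $8M^2P^3$, and each has at most $P$ tokens.

Put $k_0=32M^2P^4$. By Markov's inequality, the ideal run is quiet within $k_0$ tokens with probability at least $3/4$. By (2), $k_0\delta\le1/8$.

*Step 3: the real run usually coincides with the ideal one.* Until the ideal run is quiet, the pads and tables influence no other variable and no token. Since the order of turns is fixed in advance, the unpadded pairs $(\ell,c)$ computed at a node are independent of the ranks. By Step 1, different pairs at one node use the ranks of different scouts.

Condition on these pairs, and apply Lemma 5 to every node after each of the first $k_0$ tokens. During these tokens, the real run can depart from the ideal one only in three ways:

- a flag is raised, which has probability at most $k_0\delta\le1/8$;
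- some rank exceeds $q$, which has probability at most $k_0\delta/2\le1/16$;
- no rank exceeds $q$ but a table exceeds its capacity, which has probability at most $nk_0\nu^d\delta^3\le1/16$.

With Step 2, the real run from a clean state is quiet within $k_0$ tokens with probability at least $1/2$.

*Step 4: arbitrary initial states.* By Lemma 2, the network always settles. If a flag is raised in a settled state, the reset is on everywhere and all non-sink tables are empty. The following tokens only lower flags. So a clean state is reached within $n$ tokens.

If only the alarm is on, each token raises a flag with probability $\delta$. Hence, from any state, a clean or quiet state is reached within $1/\delta+n$ tokens in expectation.

Alternating this with Step 3, the expected number of tokens before a quiet state is at most
$$2(1/\delta+n+k_0)\le3/\delta.$$
Lemmas 2 and 4 bound the rounds and the expected arc crossings per token by polynomials in $1/\delta$, uniformly in the state. ∎

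**Proof of Theorem 2.** Let $\Delta=\lfloor\varepsilon C_{\max}\rfloor+1$. Since $\varepsilon R\le1$ and $R\le C_{\max}+1$, we have $r\Delta\le C_{\max}+\frac12$, and so $r\Delta\le C_{\max}$.

Put $I=\{0,\dots,r-1\}^d$. Let $H\ge0$ be an integer with $2H+2\le\bar\gamma$, and let $\mathcal F$ be the set of non-increasing maps $I\to\{0,\dots,H\}$.

*The networks.* For $\alpha,\alpha'\in\mathcal F$, the acyclic network $\mathcal G(\alpha,\alpha')$ has six *junctions* $s,s',o,o',t',t$, and two further nodes $h_a,h'_a$ for each $a\in I$. The source is $s$ and the sink is $t$. The arcs are as follows.

| Arc | Length | Secondary cost |
|---|---|---|
| $(s,t)$ | $2H+1$ | $0$ |
| $(h_a,o)$ | $2\alpha(a)$ | $\Delta a$ |
| $(o',h'_a)$ | $2H+2-2\alpha'(a)$ | $C_{\max}\mathbf 1-\Delta a$ |
| $(s,s')$, $(s',h_a)$, $(o,o')$, $(h'_a,t')$, $(t',t)$ | $0$ | $0$ |

The outgoing path through $h_a$ and $h'_{a'}$ has
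$$L=2H+2+2\alpha(a)-2\alpha'(a'),\qquad C=C_{\max}\mathbf 1+\Delta(a-a').$$

Consider $\mathcal G(\alpha,\alpha)$. If $a\le a'$, this path has length at least $2H+2$. Otherwise it exceeds some budget by at least $\Delta>\varepsilon C_{\max}$. So only the arc $(s,t)$ satisfies (1). The policy must have a rest state $Y_\alpha$ on this network in which tokens take that arc with probability one.

*Cut and paste.* Suppose that $Y_\alpha$ and $Y_{\alpha'}$ agree on the junctions, with $\alpha\ne\alpha'$. Exchanging the two maps if necessary, $\alpha(a)<\alpha'(a)$ for some $a$.

Initialize $\mathcal G(\alpha,\alpha')$ with the common states at the junctions, with $Y_\alpha$ at the nodes $h$, and with $Y_{\alpha'}$ at the nodes $h'$. The nodes $s,s',o,t$ and all nodes $h$ have the same views as in $Y_\alpha$. The remaining nodes have the same views as in $Y_{\alpha'}$. So all nodes are idle.

A token sees at $s$ and at $t$ exactly what it sees in $Y_\alpha$. It therefore takes the arc $(s,t)$ and changes nothing, and the same holds for all later tokens. But the path through $h_a$ and $h'_a$ is feasible and has length at most $2H$. So (1) fails forever, a contradiction.

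Distinct maps thus give distinct states of the six junctions, and
$$6\mu\ge\log_2|\mathcal F|. \tag{7}$$

*Counting.* Let $F=\lfloor\bar\gamma/(2dr)\rfloor$ and $H=Fdr-1$. For any map $\theta:I\to\{0,\dots,F-1\}$, the map
$$\alpha(a)=F\big(d(r-1)-a_1-\dots-a_d\big)+\theta(a)$$
belongs to $\mathcal F$. Hence $|\mathcal F|\ge F^{r^d}$, and (7) gives the bound. ∎

**Proof of Corollary 1.** The lower bound follows from Theorem 2, because $r\ge R/4$ and the logarithm is at least $1$.

For the upper bound, apply Theorem 1 with tolerance $1/R$. Either $1/R=\varepsilon$, or $C_{\max}/R<1$ and the integer budgets are met exactly. Finally, $R\le2r+2\le n$. ∎

**Proof of Theorem 3.** *Upper bound.* Define new lengths and secondary costs by
$$\gamma'_{ij}=n\min\{\sigma_{ij},C_{\max}+1\}+1,\qquad\sigma'_{ij}=\gamma_{ij}.$$
All circuits have positive $\gamma'$-length. A path has fewer than $n$ arcs, so it satisfies $C(p)\le\beta$ if and only if its $\gamma'$-length is less than $n(\beta+1)$.

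For each $k=0,\dots,\lceil\log_2M\rceil$, run a copy of Policies 1 and 2 on these data. Copy $k$ uses the length bound $n(C_{\max}+1)+1$, the maximum budget $2^k$ and the tolerance $\varepsilon/2$.

Give each token to the first copy that has a signal on, if there is one. By Lemma 2, all sources agree on this copy. So the copies become quiet one after another, and Theorem 1 gives the stated memory and transient.

Suppose that all copies are quiet. For $\lambda\in\{0,\dots,M\}$, let $k(\lambda)$ be the least $k\ge0$ with $2^k\ge\lambda$. A token with budget $\beta$ finds the least $\lambda$ for which the record $\ell_s(b(\lambda))$ of copy $k(\lambda)$ is less than $n(\beta+1)$. It travels in that copy with budget $\lambda$, and stops if there is no such $\lambda$.

If a feasible path exists, Lemma 6 i) shows that the value $L^*_s(\beta)$ passes this test. So $\lambda\le L_s^*(\beta)$. By Lemma 6 ii), the token follows an outgoing path with
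$$C(p)\le\beta,\qquad L(p)\le\lambda+\tfrac\varepsilon2\,2^{k(\lambda)}.$$
If $\lambda\ge1$, then $2^{k(\lambda)}<2\lambda$, and so $L(p)\le(1+\varepsilon)\lambda$. If $\lambda=0$, then $L(p)<1$, and so $L(p)=0$.

*Lower bound.* Use the networks in the proof of Theorem 2 with $d=1$, $\Delta=1$ and $H=r-1$. Their optimal lengths are at most $2r-1<1/\varepsilon$. So only exactly optimal feasible paths meet the requirement of Problem 2, and the argument leading to (7) applies unchanged.

The maps that start at $r-1$ and decrease by $0$ or $1$ at each step belong to $\mathcal F$. Hence $|\mathcal F|\ge2^{r-1}$. ∎
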